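# The Reach of Private Diffusion Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion auction asks buyers to invite their competitors, and its outcome depends on who knows whom. Distributed execution has been proposed as a way to keep these connections private. We show that the outcome itself leaks them, and we determine which buyers can be served despite this.

Consider truthful single-item auctions that are individually rational and deficit-free for every realization of their coins. Require the outcome to be $(\varepsilon,\delta)$-differentially private for each edge between buyers, and for the whole contact list of each buyer who bids zero. Let there be $N$ possible buyers, with $\varepsilon\le1$ and $\delta=N^{-2}$. On networks with at most $N^{1-c}$ buyers, for fixed $c>0$, the threshold for serving an invited buyer is $\Theta(\log N/\varepsilon)$ disjoint paths from the seller. Below it, even a sole bidder wins with polynomially small probability, on average over identities. Above it, one auction matches with probability 99% the welfare and revenue of a second-price auction among all such buyers.

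Under the decisional Diffie–Hellman assumption, this auction runs in polynomial time without a third party once the sale is announced. The implementation assumes that the seller follows the protocol and does not collude with buyers.

## 1 Introduction

Auctions on social networks reach new buyers through invitations. A buyer who can keep a competitor out has a reason to do so, and a truthful auction must leave her at least the utility she could get that way. The Information Diffusion Mechanism (IDM) [11] and its successors therefore treat buyers according to their positions in the network.

Liu, Zhang and Zhao [13] observed that whoever runs such a mechanism learns everybody's connections. Their Sequential Resale Auction (SRA) distributes the execution so that nobody collects the graph. However, a participant can still make inferences from the allocation and the prices, and no protocol can hide a buyer's own outcome from her. This leaves a more basic question: *which buyers can a truthful auction reach if its outcome must keep the connections private?*

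Neither requirement is restrictive alone. A second-price auction among all participants ignores the edges, but it discourages invitations. A posted price offered in order of distance from the seller is truthful and reaches everybody, but it reveals who comes first. We show that together the requirements limit the market to buyers with many independent routes to the seller. Our contributions are as follows.

- **A limit on all mechanisms.** Take any truthful auction that is always individually rational and deficit-free, and that is $(\varepsilon,\delta)$-private for single edges. In a network with $n$ of the $N$ possible buyers, a buyer whom $\lambda$ edges between buyers separate from the seller wins with probability at most $e^{2\varepsilon\lambda}(1/\lfloor N/n\rfloor+2\lambda\delta)$. This holds for every valuation profile, on average over identities (Theorem 5.6). It applies regardless of cryptography or trusted centers.
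- **A matching auction.** The Robust Core Auction is truthful on every network. It protects every edge between buyers and the whole contact list of every zero bidder. With probability $1-\gamma$, it does at least as well as a second-price auction among the seller's neighbors and all buyers with at least $L=O(\log(2N/(\gamma\delta))/(\gamma\varepsilon))$ disjoint paths to her. For fixed $\gamma$, $\delta=N^{-2}$ and $n\le N^{1-c}$, this number of paths is optimal up to a constant factor, network by network (Corollary 5.8).
- **A distributed implementation.** Under the decisional Diffie–Hellman (DDH) assumption, the participants can run the auction themselves after the announcement. If the seller follows the protocol, no deviation gains a buyer more than a negligible amount. When the protocol is followed, neither the seller alone nor any coalition of buyers learns more than the outcome and the seller's neighbors (Theorem 5.4).

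## 2 Related Work

**Diffusion auctions.** IDM [11] introduced invitation incentives through the cut-points of the network, and Li, Hao and Zhao [12] characterized incentive compatibility. Chen et al. [3] use the structure of the network to resist false names. Jia et al. [9] study differential privacy in diffusion auctions, with the valuations as the protected data. The closest work is the SRA [13], which poses the goal of hiding connections but gives no formal privacy guarantee.

**Topology-hiding computation.** Moran, Orlov and Richelson [15] study protocols that hide the graph on which they run. Against passive participants, such protocols exist for all graphs under cryptographic assumptions [1], and unconditionally for 2-connected graphs with one corruption [2]. They do not protect what the computed output reveals, which is the subject of our lower bound.

**Techniques.** We use differential privacy [5] in its edge and node forms (see [10]). Our noisy thresholds and their privacy proof adapt the sparse vector technique [6], and Proposition 5.7 follows the propose-test-release idea [4]. The implementation uses the partition principle of Parkes and Shneidman [17], under which a buyer's terms are computed by the others. It combines this with flooding under homomorphic encryption [7, 8] and evaluation by two non-colluding parties [14, 16].

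## 3 The Model

A seller $S$ has one item, and $U$ is a set of $N$ possible buyers. A *network* is a connected undirected graph $G$ on $\{S\}\cup V$, where $V\subseteq U$ and $n=|V|$. Buyer $i$ has a valuation $v_i\ge0$ and a neighbor set $r_i$. The seller knows her own neighbors $r_S$. Buyers outside $r_S$ are called *invited*.

Each buyer reports a bid and a subset of her neighbors. An edge between two buyers is kept if both report it, and the seller's edges are always kept. The mechanism sees the seller's component and the bids in it. It returns a possibly random *outcome*, consisting of at most one winner and a payment for each buyer. Buyers outside the component receive and pay nothing. A buyer's utility is her value for what she receives minus her payment.

**Definition 3.1.** A mechanism is **admissible** if it has the following properties on all networks.

1. *Incentive compatibility (IC).* Reporting $(v_i,r_i)$ maximizes buyer $i$'s expected utility, whatever the others report.
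2. *Individual rationality (IR).* A truthful buyer's utility is nonnegative for every realization of the coins.
3. *No deficit.* The sum of the payments is nonnegative for every realization of the coins.

To define privacy, we compare two networks $G,G'$ with the same buyers, the same bids and the same $r_S$. They differ by an *edge move* if they differ in one edge. They differ by a *list move at $z$* if they differ only in edges between buyer $z$ and other buyers. Both networks are connected, so we do not ask to hide who participates.

**Definition 3.2.** A mechanism $M$ *protects* a kind of move if, for all $G,G'$ differing by such a move and every set $O$ of outcomes,
$$\Pr[M(G,v)\in O]\le e^{\varepsilon}\Pr[M(G',v)\in O]+\delta .$$
With parameters $(\varepsilon,\delta)$, the mechanism is

- **edge-private** if it protects edge moves;
- **connection-private** if it also protects list moves at buyers who bid zero;
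- **list-private** if it protects list moves at all buyers.

The first and third notions are edge and node differential privacy. The second gives node-level protection to those who only pass on the invitation. Theorem 5.6(c) shows that extending this protection to all bidders essentially rules out diffusion.

**Definition 3.3.** In a graph $H$ containing $S$ and a buyer $i$, let $\kappa_H(i)$ be the least number of other buyers whose removal separates $i$ from $S$. Let $\lambda_H(i)$ be the least number of edges between buyers whose removal does so.

Both numbers are infinite if $i\in r_S$, and zero if $i$ is disconnected from $S$. For an invited buyer, Menger's theorem says that $\kappa_H(i)$ is the largest number of internally vertex-disjoint paths from $S$ to $i$.

**Lemma 3.4.** Let $i\ne j$ be buyers.

(a) $\kappa_{G-j}(i)\le\kappa_G(i)\le\kappa_{G-j}(i)+1$.

(b) An edge move, or a list move at a buyer other than $i$, changes each of $\kappa_G(i)$ and $\kappa_{G-j}(i)$ by at most one. Infinite values stay infinite.

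*Proof.* A separator in $G$ yields one in $G-j$, and adding $j$ to a separator in $G-j$ yields one in $G$. This proves (a) for any graph.

A list move at $z\ne i$ leaves $G-z$ unchanged. By (a), $\kappa_G(i)$ lies between $\kappa_{G-z}(i)$ and $\kappa_{G-z}(i)+1$ both before and after the move. The same argument applies to $G-j$, which does not change at all if $z=j$. An edge move is a list move at either endpoint, and one endpoint differs from $i$. ∎

## 4 The Mechanism

### 4.1 Robust Core Auction

A natural attempt is to admit the buyers whose connectivity passes a noisy threshold and to run a second-price auction among them. This is not IC, because a buyer may withhold an edge and push a competitor below the threshold.

We therefore use two tests. A buyer may win only if she passes her threshold in $G$. She counts against another buyer $j$ if she comes within one of her threshold in $G-j$. Deleting $j$ removes $j$'s influence on her own price, and the slack of one prevents two buyers from both winning.

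Fix $\varepsilon\in(0,1]$ and $\gamma,\delta\in(0,1)$. Put
$$\alpha=\frac{\varepsilon\gamma}{10},\qquad R=\left\lceil\frac1\alpha\ln\frac{8N}{\gamma\delta}\right\rceil,\qquad L=2R+2 .$$
The *core* of $G$ is the set of buyers with $\kappa_G(i)\ge L$. It includes $r_S$.

> **Robust Core Auction (RCA)**
>
> (1) **Thresholds.** Draw $\rho$ and $\nu_i$, for $i\in U$, independently. Each takes the value $k\in\{0,1,\dots\}$ with probability $(1-e^{-\alpha})e^{-\alpha k}$. Set
> $$t_i=R+2+\rho-\min\{\nu_i,R\}.$$
>
> (2) **Tests.** Let $G$ be the reported network. Its buyers with positive bids are the *candidates*. They are ranked by bid, with ties broken by identity. Candidate $j$ is *eligible* if $\kappa_G(j)\ge t_j$. A candidate $i\ne j$ is a *rival of $j$* if $\kappa_{G-j}(i)\ge t_i-1$.
>
> (3) **Sale.** With independent probability $\gamma/2$, cancel the sale. Otherwise, an eligible candidate wins if she ranks above all her rivals. She pays the highest bid of a rival, or zero if she has none. Nobody else pays.

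The coins are not published. The cancellation ensures that the absence of a sale also reveals little.

**Lemma 4.1.** Fix the coins.

(a) Every eligible candidate is a rival of every other candidate. Hence there is at most one winner.

(b) The rivals of $j$ and their bids are determined by the seller's component of $G-j$ and the bids in it. Hence they do not depend on $j$'s report.

*Proof.* If $\kappa_G(i)\ge t_i$, then $\kappa_{G-j}(i)\ge t_i-1$ by Lemma 3.4(a). Two winners would therefore each rank above the other, which proves (a).

Since $t_i\ge2$, every rival $i$ of $j$ has $\kappa_{G-j}(i)\ge1$, and so lies in the seller's component of $G-j$. That component determines $\kappa_{G-j}$ on its members, and it contains no edge at $j$. This proves (b). ∎

### 4.2 Distributed Implementation of the RCA

Lemma 4.1(b) allows the other participants to compute $j$'s terms without her.

For the implementation, valuations are $\ell$-bit numbers in $[0,1]$. Communication is synchronous and uses private channels along the edges. Buyers cannot use false identities, and the seller settles directly with the winner. We assume that the announcement, which contains a start time and the seller's public key, reaches the participants unaltered. What they infer from the route or timing of that announcement is outside our guarantee.

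If $|r_S|=1$, the core consists of that neighbor, and the seller can simply give her the item. We therefore assume $|r_S|\ge2$.

We use three standard consequences of DDH.

- Two parties can set up an encrypted link through a passive relay by Diffie–Hellman key agreement.
- ElGamal encryption in the exponent [7], $x\mapsto(g^y,h^yg^x)$ in a group of prime order $q$, is semantically secure. Anyone can form linear combinations of encrypted values and rerandomize ciphertexts. The key holder can test whether a plaintext is zero.
- Yao's protocol lets two passive parties evaluate any polynomial-size circuit. Each party's view can be simulated from her own input and output [14].

A *table* has one ciphertext, under the seller's key, for each pair in $U$ and for each bit of each possible buyer's bid.

> **Distributed RCA**
>
> (1) **Links and coins.** The seller names two neighbors $d_1,d_2$. Through her, each of her neighbors sets up encrypted links with $d_1$ and $d_2$. Let $G^+$ be $G-S$ together with these links. Buyer $d_1$ sends a random string $\sigma_D$ to $d_2$. The seller then privately draws $\sigma_S$. The string $\sigma_S\oplus\sigma_D$ supplies the coins of the RCA, with negligible sampling error.
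>
> (2) **Aggregation.** Run one instance for each $j\in U$. Every buyer $u\ne j$ forms a table that encrypts her own edges and bid, with zeros elsewhere. If $j$ is present, she sends the encrypted bits of her bid to her neighbors in $G^+$, who put them in the entries for $j$'s bid. Missing or malformed messages count as encryptions of zero.
>
> For $N$ rounds, every $u\ne j$ sends freshly rerandomized copies of her table to her neighbors in $G^+-j$. She then replaces each entry by a uniformly random linear combination of that entry and the corresponding entries she received.
>
> (3) **Evaluation.** Let $d(j)=d_1$, except that $d(d_1)=d_2$. The seller and $d(j)$ run Yao's protocol. The seller inputs her secret key, $r_S$ and $\sigma_S$, and $d(j)$ inputs her table and $\sigma_D$. The circuit reads nonzero plaintexts as ones. It tells the seller alone whether $j$ wins and, if so, at what price.
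>
> If exactly one instance $j$ reports a win, the seller offers the item to $j$ at that price.

## 5 Evaluations

We first analyze the RCA. We then bound what any admissible mechanism can do and compare the two.

### 5.1 Theoretical Analysis of the RCA

**Theorem 5.1.** The RCA is admissible. Truthful reporting is optimal for every realization of its coins.

*Proof.* Only the winner pays, and her payment lies between zero and her bid. This gives IR and no deficit.

Fix the coins and the reports of all buyers but $j$, and suppose the sale is not cancelled. By Lemma 4.1(b), $j$ faces a price $p$ that she cannot influence. Withholding edges cannot increase $\kappa_G(j)$. So if she fails her threshold when reporting all her neighbors, every report gives her zero. Otherwise, truthful reporting gives her $\max\{v_j-p,0\}$, and no report gives more. ∎

The next two proofs use the *untruncated auction*, in which $t_i=R+2+\rho-\nu_i$. Lemma 4.1(a) holds for it as well. The two auctions coincide outside the event $\mathcal B$ that $\rho$ or some $\nu_i$ exceeds $R$, and
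$$\Pr[\mathcal B]\le (N+1)e^{-\alpha R}\le\gamma\delta/4. \tag{1}$$

**Theorem 5.2.** The RCA is $(\varepsilon,\delta)$-connection-private.

*Proof.* Let $G,G'$ differ by an edge move or by a list move at a zero bidder. The candidates and their ranking are the same in both networks. Lemma 3.4(b) applies to every candidate, since zero bidders are not candidates.

Consider the untruncated auction. For candidates $w$ and $r$ with $w$ ranked above $r$, let $E_G(w,r)$ be the event that

- $\kappa_G(w)\ge t_w$;
- $\kappa_{G-w}(r)\ge t_r-1$;
- $\kappa_{G-w}(i)<t_i-1$ for every candidate $i\ne w$ ranked above $r$.

Define $E_G(w,\varnothing)$ by omitting the second condition and imposing the third on all candidates $i\ne w$. These events are disjoint. Absent cancellation, they are exactly the ways in which a sale occurs, and each determines the winner and the price.

Add one to $\rho$, add two to $\nu_w$, and add two to $\nu_r$ if $r\ne\varnothing$. This lowers $t_w$ and $t_r$ by one and raises every other threshold by one. By Lemma 3.4(b), it maps $E_G(w,r)$ injectively into $E_{G'}(w,r)$. It multiplies the probability of each point by at least $e^{-5\alpha}$. Thus
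$$\Pr[E_G(w,r)]\le e^{5\alpha}\Pr[E_{G'}(w,r)], \tag{2}$$
and the same holds with $G$ and $G'$ exchanged.

Let $f$ and $f'$ be the probabilities of no sale in $G$ and $G'$. Summing the exchanged inequality gives $1-f\ge e^{-5\alpha}(1-f')$, so $f\le f'+5\alpha$. The cancellation gives $f'\ge\gamma/2$, and $5\alpha=\varepsilon\gamma/2$. Hence $f\le e^\varepsilon f'$. Together with (2), this shows that the untruncated auction satisfies Definition 3.2 with parameters $(\varepsilon,0)$.

Passing to the RCA changes each probability by at most $\Pr[\mathcal B]$. By (1), the additive error is at most $(1+e^\varepsilon)\gamma\delta/4\le\delta$. ∎

**Theorem 5.3.** Fix any network and valuation profile. With probability at least $1-\gamma$, the welfare of the RCA is at least the highest valuation in the core, and its revenue is at least the second-highest. Missing valuations count as zero.

*Proof.* We may assume that the core contains a candidate. Work with the untruncated auction, and call a candidate $i$ *near* if $\kappa_G(i)\ge t_i-1$. Let $\mathcal D$ be the event that a near candidate exists and the highest-ranked one is not eligible.

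Condition on $\rho$ and on that candidate being $w$. If $w\in r_S$, she is eligible. Otherwise, by independence, the conditioning restricts $\nu_w$ only through $\nu_w\ge b$, where $b=R+1+\rho-\kappa_G(w)$. She is ineligible exactly when $\nu_w=b$. This has conditional probability $1-e^{-\alpha}$ if $b\ge0$, and zero otherwise. Hence $\Pr[\mathcal D]\le\alpha$.

The cancellation, $\mathcal B$ and $\mathcal D$ have total probability at most $\gamma/2+\gamma/4+\gamma/10<\gamma$. Suppose none of them occurs. Then all thresholds are at most $L$, so every candidate in the core is eligible, and in particular near.

The highest-ranked near candidate $w$ is eligible. Her rivals are near by Lemma 3.4(a), so she wins. She ranks at least as high as every candidate in the core. By Lemma 4.1(a), all other candidates in the core are her rivals, which gives the bound on the price. ∎

**Theorem 5.4.** Assume DDH and the setting of Section 4.2, and let the seller follow the protocol. The distributed RCA runs in time polynomial in $N$, $\ell$, $L$ and the security parameter. It has the following properties.

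(a) If everyone follows it, its outcome is distributed as that of the RCA, up to negligible error.

(b) It is ex-post IC up to negligible error: on every network and valuation profile, no strategy gains a buyer more than a negligible amount when the others follow the protocol.

(c) If everyone follows it, the view of the seller alone, or of any coalition of buyers, can be computationally simulated from their own types, $r_S$ and the outcome.

*Proof.* Tables have polynomial size, and $\kappa$ is computed by maximum flow. This gives the running time.

(a) Let $K_j$ be the set of buyers in the seller's component of $G-j$. Each of them is connected in $G-S-j$ to a neighbor of the seller. So $K_j$ is exactly the component of $d(j)$ in $G^+-j$. If $j$ is present, she has a $G^+$-neighbor in $K_j$: this is $d(j)$ if $j\in r_S$, and otherwise her predecessor on a path from $S$.

A random linear combination of zeros is zero. Any other random linear combination is zero with probability $1/q$. Hence, except with negligible probability, the final table of $d(j)$ records exactly the edges between buyers that touch $K_j$, and the bids of $K_j\cup\{j\}$.

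With $r_S$, these data determine $j$'s rivals by Lemma 4.1(b). They also determine $\kappa_G(j)$, because the interior of every path from $S$ to $j$ lies in $K_j$. An absent $j$ has bid zero and does not win. All instances use the same coins, which proves (a).

(b) Buyer $j$ can obtain the item only on the terms reported by instance $j$. If $j=d_1$, she chooses $\sigma_D$, but she does so before $\sigma_S$ is drawn. So the coins of that instance are uniform whatever she does. Her only other influence on it is through the entries for her own bid.

Up to negligible error, the instance therefore applies the RCA to the true network, the others' true valuations and some bid for $j$. By Theorem 5.1, for each value of the coins, no bid does better than $v_j$. By (a), following the protocol attains that utility up to negligible error.

(c) For a coalition of buyers, first simulate its views in Yao's protocol from its inputs. After this step the seller's secret key is no longer used. Every ciphertext that the coalition receives from an outsider in step (2) is distributed as a fresh encryption. By semantic security, all of them may be replaced by encryptions of zero. The pattern of messages depends only on the coalition's own edges and $r_S$. Since $\sigma_S$ is uniform, the coins are independent of the coalition's randomness. The remaining part of its view is a possible offer, which the outcome determines.

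For the seller, simulate her views in Yao's protocol from her inputs and outputs. The outcome determines those outputs. Everything else she sees is key agreement and encrypted traffic of fixed length between her neighbors, which may be replaced by dummy traffic. Since $\sigma_D$ is uniform, the coins are independent of her randomness. ∎

### 5.2 Limits of All Private Mechanisms

A mechanism could favor one particular identity, so we average over identities. Let $\bar\pi_i(G,v)$ be the probability that buyer $i$ wins when the buyers are first renamed by a uniformly random permutation of $U$. For a mechanism that ignores names, this is her ordinary winning probability.

The idea is to place many copies of $i$ in one network. Whichever copy controls access to the others must receive what she would get alone. A few moves transfer this control to any other copy. Privacy then forces the mechanism to reward all the copies, although it has only one item's worth of surplus.

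Let $Y\subseteq V\setminus r_S$ contain $i$ and induce a connected subgraph. Let $m\ge1$ satisfy $n+(m-1)|Y|\le N$. Replace $Y$ by disjoint copies $Y_1,\dots,Y_m$, and join the copies $i_1,\dots,i_m$ of $i$ in a clique. Let $G^h$ be the network in which $Y_h$, and no other copy, is attached to $G-Y$ as $Y$ was. All buyers inherit their valuations, except that every $i_h$ has valuation $B>\max_j v_j$.

**Lemma 5.5.** Let a mechanism be admissible. If each $G^h$ can be turned into $G^1$ by at most $k$ protected moves, then
$$\bar\pi_i(G,v)\le e^{k\varepsilon}\left(\frac1m+k\delta\right). \tag{3}$$

*Proof.* Rename the buyers at random before running the mechanism, and undo the renaming afterwards. This preserves admissibility and privacy. We may therefore assume that the mechanism ignores names. Write $\pi=\bar\pi_i(G,v)$, and let $u_h$ be the realized utility of $i_h$.

In $G^h$, buyer $i_h$ can bid $v_i$ and withhold her edges to the other copies. The mechanism then sees a renamed copy of $(G,v)$. She wins with probability $\pi$, and IR in $(G,v)$ bounds her expected payment by $v_i\pi$. By IC, her truthful utility satisfies
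$$\mathbb E_{G^h}[u_h]\ge(B-v_i)\pi. \tag{4}$$

Under truthful reports in any of these networks, IR makes all utilities nonnegative. Their sum is the welfare minus the total payment, which is at most $B$. Thus $0\le u_h\le B$ and $\sum_hu_h\le B$ in every realization.

Applying Definition 3.2 along the moves gives, for every $x$,
$$\Pr_{G^h}[u_h>x]\le e^{k\varepsilon}\bigl(\Pr_{G^1}[u_h>x]+k\delta\bigr).$$
Integrate over $x\in[0,B]$, sum over $h$, and use (4):
$$m(B-v_i)\pi\le e^{k\varepsilon}\Bigl(\sum_h\mathbb E_{G^1}[u_h]+mk\delta B\Bigr)\le e^{k\varepsilon}B(1+mk\delta).$$
Dividing by $mB$ and letting $B\to\infty$ proves (3). ∎

If valuations have a largest possible value $B>v_i$, the same proof gives (3) with an extra factor $B/(B-v_i)$.

**Theorem 5.6.** Let a mechanism be admissible, and let $i$ be an invited buyer in any network $G$. Inequality (3) holds in each of the following cases.

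| | Privacy | Valuation profiles | $k$ | $m$ |
|---|---|---|---|---|
| (a) | edge-private | all | $2\lambda_G(i)$ | $\lfloor N/n\rfloor$ |
| (b) | connection-private | only $v_i$ is positive | $\kappa_G(i)$ | $\lfloor N/n\rfloor$ |
| (c) | list-private | all | $2$ | $N-n+1$ |

*Proof.* In each case we choose $Y$ and give the moves from $G^h$ to $G^1$ for $h\ne1$.

(a) Remove a minimum set of edges between buyers that separates $i$ from $S$, and let $Y$ be the component of $i$. It contains no neighbor of $S$, and at most $\lambda_G(i)$ edges leave it. For each such edge, first add its copy at $Y_1$ and then delete its copy at $Y_h$.

(b) Let $Z$ be a minimum set of other buyers that separates $i$ from $S$, and let $Y$ be the component of $i$ in $G-Z$. Again $Y$ contains no neighbor of $S$. Every edge leaving $Y$ ends in $Z$, whose members bid zero. For each $z\in Z$, one list move redirects all edges from $z$ into $Y_h$ to the corresponding buyers in $Y_1$.

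(c) Let $Y=\{i\}$. A list move at $i_1$ joins her to the original neighbors of $i$. A list move at $i_h$ then detaches $i_h$ from them.

In all cases $n+(m-1)|Y|\le N$, and $r_S$ never changes. Every intermediate graph is connected: the union of the copies is connected, and contracting it gives the same adjacencies as contracting $Y$ in $G$. So Lemma 5.5 applies. ∎

Any two networks with the same buyers and the same $r_S$ are joined by edge moves through their union. So edge privacy with $\varepsilon=\delta=0$ implies list privacy. By (c), *perfect privacy limits every invited buyer to $\bar\pi_i\le1/(N-n+1)$, however well connected she is.*

*Discussion.* The proof of Lemma 5.5 uses one deviation against truthful opponents: a buyer acts on a false valuation and does not invite people who have no other access. It therefore applies to ex-post IC distributed mechanisms too.

Moreover, it uses the privacy of $u_h$ only. If no edge at $i$ leaves $Y$, the moves do not change the neighbors of $i_h$. The bound then holds even if each buyer sees only her own allocation and payment, and only other people's edges are protected from her.

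For example, take the path $S,x,y,i$ and a second neighbor $z$ of $S$. Let $v_x=v_y=0$, $v_z=1$ and $v_i=2$. Both IDM and the SRA sell to $i$. Apply Lemma 5.5 with $Y=\{y,i\}$, $k=2$ and $m=\lfloor N/2\rfloor-1$. If $\delta\le1/N$, any admissible mechanism that makes this sale under all namings has
$$\varepsilon\ge\tfrac12\ln N-O(1),$$
even in this weak sense of privacy.

### 5.3 The Connectivity Threshold

Before comparing the bounds, we show that $\lambda$ is the right quantity in Theorem 5.6(a) for an uncontested buyer.

**Proposition 5.7.** For $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, there is an admissible $(\varepsilon,\delta)$-edge-private mechanism in which a sole positive bidder $i$ always wins if $\lambda_G(i)\ge L'$, where $L'=O(\log(2/\delta)/\varepsilon)$.

*Proof.* Let $R'=1+\lceil(2/\varepsilon)\ln(4/\delta)\rceil$ and $L'=2R'+1$, and write $\bar\lambda=\min\{\lambda,L'\}$. Give each positive bidder $j$ the score
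$$s(j)=\bar\lambda_G(j)-2\max_{i}\bar\lambda_{G-j}(i).$$
The maximum is over the other positive bidders, and is zero if there are none. Draw $t\in\{1,\dots,L'\}$ with probability proportional to $e^{-\varepsilon|t-R'-1|/2}$. A positive bidder $j$ receives the item for free if $s(j)\ge t$. A sole positive bidder with $\lambda_G\ge L'$ has score $L'$, so she always wins.

*Feasibility.* A path from $S$ to $\{i,j\}$ reaches one of the two without passing the other. So the union of a cut for $i$ in $G-j$ and a cut for $j$ in $G-i$ separates both from $S$. Hence each of $\bar\lambda_G(i)$ and $\bar\lambda_G(j)$ is at most $\bar\lambda_{G-j}(i)+\bar\lambda_{G-i}(j)$. This gives $s(i)+s(j)\le0$, so at most one score is positive.

*Admissibility.* There are no payments. The maximum in $s(j)$ does not depend on $j$'s report, since buyers she can exclude contribute zero. Withholding edges cannot raise the first term.

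*Privacy.* Adding an edge raises each $\bar\lambda$ by zero or one, so an edge move changes each score by at most two. The two extreme values of $t$ at either end have total probability at most $2e^{-\varepsilon(R'-1)/2}\le\delta/2$.

If different buyers have positive scores in the two networks, both scores are at most two. Each network then sells with probability at most $\delta/2$, which suffices. Otherwise at most one buyer can win in either network. Shifting $t$ by the change in her score preserves the outcome. The shift changes point probabilities by a factor of at most $e^\varepsilon$, except on a set of probability at most $\delta/2$ where it leaves the range. ∎

**Corollary 5.8.** Fix $c,\gamma\in(0,1)$. There is a constant $C=C(\gamma)$ such that the following hold for all $N\ge2$, $\varepsilon\in(0,1]$ and $\delta=N^{-2}$, on every network $G$ with $n\le N^{1-c}$ buyers.

1. If $\kappa_G(i)\ge C\ln N/\varepsilon$, then the RCA, which is admissible and connection-private, has expected welfare at least $(1-\gamma)v_i$ on every valuation profile.
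2. If $\kappa_G(i)\le(c/2)\ln N/\varepsilon$ and only $v_i$ is positive, then every admissible connection-private mechanism has expected welfare at most $4N^{-c/2}v_i$, on average over identities.

Under edge privacy alone, the threshold for selling to a sole positive bidder is likewise $\lambda_G(i)=\Theta(\log N/\varepsilon)$.

*Proof.* Part 1 follows from Theorems 5.1–5.3 and the value of $L$.

In Theorem 5.6(a) and (b), we have $m\ge N^c/2$ and $k\le2N$. If $k\le(c/2)\ln N/\varepsilon$, the right side of (3) is at most
$$N^{c/2}\bigl(2N^{-c}+2/N\bigr)\le4N^{-c/2}.$$
Case (b) gives part 2. Case (a) and Proposition 5.7 give the last statement. ∎

## 6 Conclusion

Removing the center does not by itself make a diffusion auction private, because invitation incentives force the outcome to reveal connections. In the regime of Corollary 5.8, an invited buyer can be served privately exactly when she has, up to a constant factor, $\log N/\varepsilon$ disjoint paths to the seller. The RCA serves all such buyers at once. Its constants are large, and we have not optimized them.

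Three questions remain open:

- Our lower bound does not cover mechanisms that are IR or deficit-free only in expectation.
- Under edge privacy alone, we have not determined the best guarantee in contested sales for buyers with large $\lambda$ but small $\kappa$.
- Our implementation does not cover the announcement, a deviating seller, or collusion between the seller and a buyer.
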